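\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\bE{{\mathbf E}}
\def\p{{\mathbf p}}
\def\q{{\mathbf q}}
\def\m{{\mathbf m}}
\def\y{{\mathbf y}}
\def\uu{{\mathbf u}}
\def\one{{\mathbf 1}}
\def\cH{{\mathcal H}}
\def\cG{{\mathcal G}}
\def\cP{{\mathcal P}}
\def\cQ{{\mathcal Q}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Par}{Par}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}\par\nopagebreak\smallskip}

\begin{document}

\title{A Parisi formula for the min-max of bilinearly coupled\\ Ising and spherical spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

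Two mixed $p$-spin Hamiltonians are coupled by a Gaussian bilinear form. One player minimizes the total energy over the hypercube, and the other sees this choice and maximizes over the sphere. Both optimizations are non-convex and both may break replica symmetry. We give the limiting value of this game in closed form, for all polynomial mixtures with no external field on the spherical side and for every ratio of the dimensions. The value is a supremum over one increasing scalar path. The functional is an explicit path integral, plus a Crisanti--Sommers ground state energy, minus the Parisi ground state energy of a one-species Ising model determined by the path. The proof has two parts. A fully lifted interpolation, run one block of spins at a time, decouples the minimizing player. A comparison of ordinary differential equations then shows that the maximizing player gains nothing by mixing different paths.

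\vspace*{0.25in}\noindent{\bf Index Terms: Random processes; min-max comparisons; lifting; Parisi formula}.

\section{Introduction}

The comparison inequalities of Slepian \cite{Sle62} and Gordon \cite{Gor85} bound the extrema of a Gaussian process $y^TGx$ by those of two linear processes. Gordon's bound on $\min_x\max_y$ is sharp for convex-concave problems (see \cite{TOH15}), and in general it is not sharp otherwise. Stojnic \cite{Sto23a} introduced a fully lifted interpolation to close this gap. It places a hierarchy of Gaussian fields around the nested sum $\sum_x(\sum_y\cdots)^s$, in which $s<0$ corresponds to a min-max. The derivative along this interpolation has no sign, and the exact formulas drawn from it in \cite{Sto23b} rest on a stationarization hypothesis.

Several cases have since been settled. When both players maximize, the problem is a non-convex multi-species spin glass, whose free energy is identified in \cite{CIM26,BCHIM26} following the bound of Mourrat \cite{Mou21}. When the inner problem splits over the coordinates of $y$, it is a perceptron; see \cite{OAI26}, \cite{CM26} and the references there. In these results either there is no conflict between the players, or the inner optimization can be done by hand. Min-max problems with glassy payoffs were proposed by Varga \cite{Var98}, who approached them with a negative number of replicas; see also the replica analysis of min-max problems in \cite{IH24}. We know of no rigorous closed formula for the value when both players face a spin glass.

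We prove such a formula when the minimizer has Ising spins, the maximizer is spherical, and the coupling is bilinear. Let $H_1,H_2$ be mixed $p$-spin Hamiltonians with polynomial mixtures $\xi_1,\xi_2$, in dimensions $n$ and $m\sim\alpha n$, with $\xi_2'(0)=0$. Theorem \ref{thm:main} states that
\begin{multline}\label{eq:intro}
\frac1{\sqrt n}\min_x\max_y\big(H_1(x)+y^TGx+H_2(y)\big)\\
\longrightarrow\ \sup_\varrho\Big\{\sqrt\alpha\int_0^1\sqrt{\varrho'\,(1+\xi_2''(\varrho)\varrho')}\,dt+\sqrt\alpha\,\cG(\varrho(1),0)-\Par(\xi_1'+\varrho)\Big\}.
\end{multline}
Here $\varrho$ is an increasing path, $\cG(q,0)$ is the ground state energy of $H_2$ in a band around a point of squared norm $q$, and $\Par$ is the zero-temperature Parisi value. One can read $\varrho(t)$ as the overlap between the replies to two moves that have overlap $t$. A larger $\varrho$ lets the maximizer extract energy from the field $Gx$, but it also hands the minimizer a stronger spin glass to exploit. Formula (\ref{eq:intro}) keeps the shape of Gordon's difference of two Gaussian widths, with spin glass functionals in place of the widths.

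The proof uses several known ideas. One bound for the minimizer is a version of Mourrat's contact point argument \cite{Mou21}. The other uses adaptive interpolation \cite{BM19}, the convexity theorem of \cite{CIM26}, and the fact, exploited in \cite{BCHIM26} and the works cited there, that Gaussian disorder is log-concave given a Gibbs sample. That fact is not available for a min-max. We recover it for the disorder attached to one small block of spins, and hold the law of the remaining disorder fixed with a multiplier. On the maximizer's side, the strategy combines incremental algorithms \cite{Sub21,EMS21,HS23a} with Subag's bands \cite{Sub24}, and it is analyzed by Gaussian conditioning \cite{Bol14,Cel24}. The main new point there is that this strategy is optimal. The maximizer is penalized for being predictable, so it could have been useful to randomize among macroscopically different strategies. That would have ruled out a scalar order parameter.

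Section \ref{sec:setup} defines the model and the functionals. Sections \ref{sec:min} and \ref{sec:max} treat the two players in turn, and the main theorem is assembled at the end of Section \ref{sec:max}. Section \ref{sec:ex} lists some special cases.

\section{A bilinear min-max form -- the two ground state functionals}\label{sec:setup}

Let $\mathcal X=\{\pm n^{-1/2}\}^n$, let $\mathcal Y$ be the unit sphere of $\mR^m$, and let $m/n\to\alpha\in(0,\infty)$. Let $\xi_1,\xi_2$ be polynomials with nonnegative coefficients and $\xi_1(0)=\xi_2(0)=\xi_2'(0)=0$. Odd degrees are allowed. Take independent centered Gaussian polynomials $H_1$ on $\mR^n$ and $H_2$ on $\mR^m$ with covariances $\xi_1(x\cdot x')$ and $\xi_2(y\cdot y')$, and an independent $m\times n$ matrix $G$ of standard normals. Our object is
\begin{equation}\label{eq:V}
\mathcal V_n=\frac1{\sqrt n}\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\big(H_1(x)+y^TGx+H_2(y)\big).
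\end{equation}

For nondecreasing $v:[0,1]\to[0,\infty)$, put $v^{-1}(\tau)=\mathrm{Leb}\{t:v(t)\le\tau\}$ and
\begin{equation}\label{eq:Par}
\Par(v)=\inf_\gamma\Big\{\Phi_\gamma(0,0)-\frac12\int_0^{v(1)}\gamma(\tau)v^{-1}(\tau)\,d\tau\Big\}.
\end{equation}
The infimum is over nonnegative nondecreasing step functions on $[0,v(1)]$, and $\Phi_\gamma(\tau,h)$ is the Cole--Hopf solution of $\partial_\tau\Phi+\frac12(\partial_h^2\Phi+\gamma(\partial_h\Phi)^2)=0$ with $\Phi(v(1),h)=|h|$. If $v=\xi'$ for a mixture $\xi$, this is the ground state energy of the Ising model with that mixture \cite{AC17}.

For $A\in[0,1)$ and $f\ge0$, put
\begin{equation}\label{eq:G}
\cG(A,f)=\frac12\inf_\ell\Big\{f\ell(A)+\int_A^1\Big(\frac1{\ell(u)}+\ell(u)\xi_2''(u)\Big)du\Big\},
\end{equation}
where $\ell$ ranges over the positive, concave, nonincreasing functions on $[A,1)$. Set $\cG(1,f)=0$. Let $\tilde H$ be the centered Gaussian process on the sphere of radius $\sqrt{1-A}$ in $\mR^m$ with covariance
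\begin{equation}\label{eq:band}
\xi_2(A+y\cdot y')-\xi_2(A)-\xi_2'(A)\,y\cdot y'.
\end{equation}
After rescaling, this is a mixed spherical model without a linear term. We quote two facts about it.
\begin{itemize}
\item[(F1)] If $|h|^2/m\to f$, then $m^{-1/2}\max_y(\tilde H(y)+h\cdot y)\to\cG(A,f)$ in probability. This is the zero-temperature Crisanti--Sommers formula \cite{CS17,JT17}.
\item[(F2)] For each $M$, with probability tending to one there are $M$ points with pairwise inner products at most $1/M$ at which $m^{-1/2}\tilde H\ge\cG(A,0)-1/M$. This is the zero-temperature form of the statement that the overlap $0$ is multi-samplable when there is no external field \cite{Sub24}; see also \cite{HS23b}.
\end{itemize}
Finally, a \emph{path} is a $C^1$ function $\varrho:[0,1]\to[0,1)$ with $\varrho(0)=0$ and $\varrho'>0$. Its energy is
\begin{equation}\label{eq:A}
\mathcal A(\varrho)=\int_0^1\sqrt{\varrho'(t)\big(1+\xi_2''(\varrho(t))\varrho'(t)\big)}\,dt+\cG(\varrho(1),0).
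\end{equation}

\section{Fully lifted decoupling -- the minimizing player}\label{sec:min}

In this section the maximizer is represented by an arbitrary convex $1$-Lipschitz function $\varphi:\mR^m\to\mR$, and we compute $\mE\min_x(H_1(x)+\varphi(Gx))$. We may assume $\varphi(0)=0$. All $o(\cdot)$ terms are uniform in $\varphi$ and in the interpolation parameters introduced below.

Fix $\beta,\vartheta>0$ and $\delta\in(0,\frac12)$. Replace $\varphi$ by its Moreau envelope with parameter $\vartheta\sqrt n$, and mollify it slightly. This changes $\varphi$ by at most $\vartheta\sqrt n$ and makes it smooth, with Hessian at most $(\vartheta\sqrt n)^{-1}I$. Collect $G$ and the coefficient tensors of $H_1$ into standard Gaussian arrays $G_1,\dots,G_K$, so that
\[
-\beta\sqrt n\,\big(H_1(x)+\varphi(Gx)\big)=U\big((G_kx^{\otimes k})_{k\le K}\big).
\]
The function $U$ is concave and $C_0\sqrt n$-Lipschitz, with $C_0=\beta\sqrt{1+\xi_1(1)}$. It satisfies $\nabla^2U\succeq-\Lambda I$ with $\Lambda=\beta/\vartheta$.

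Fix an integer $L\ge2K\Lambda$. Discarding fewer than $L$ spins changes the expected minimum by $O(1)$, so we take $n=LN$. For the rest of this section we write spins as $x=(x^1,\dots,x^L)$ with $x^l\in\{\pm1\}^N$.

\subsection{Lifted averages and their derivatives}

We use $r=n$ levels of lifting, with $w=(1-\delta)/r$ and $\m_j=\delta+jw$ for $0\le j\le r$. Levels are numbered from the outside in, which reverses the convention of \cite{Sto23a}. Let $g=(g_0,\dots,g_r)$ be independent standard Gaussian vectors. For an energy $\cH(x,g)$ that is Lipschitz in $g$, set
\[
\Phi_r=\log\Big(2^{-n}\sum_xe^{\cH(x,g)}\Big),\qquad \Phi_{j-1}=\frac1{\m_j}\log\mE_{g_j}e^{\m_j\Phi_j},\qquad F[\cH]=\Phi_{-1}.
\]
Draw $g_0,\dots,g_r$ in turn with the weights $e^{\m_j(\Phi_j-\Phi_{j-1})}$, and then draw $x$ from the Gibbs measure. Relative to the uniform and Gaussian measures, the resulting law has density proportional to
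\begin{equation}\label{eq:dens}
\exp\Big(\cH(x,g)-w\sum_{j=0}^{r-1}\Phi_j\Big).
\end{equation}
Write $\bE$ for its expectation, and $\bE_j,\Var_j,\Cov_j$ for conditioning on $g_0,\dots,g_j$. Write $\bE^{(j)}$ for the expectation over two samples that share $g_0,\dots,g_j$ and are conditionally independent given these variables. A prime marks the second sample.

If $\cH$ depends on a parameter, differentiating the recursion gives
\begin{equation}\label{eq:der}
\dot\Phi_j=\bE_j\dot\cH,\qquad \delta\Var_j\dot\cH\le\ddot\Phi_j-\bE_j\ddot\cH\le\Var_j\dot\cH .
\end{equation}
Since $\delta\le\m_j\le1$, Jensen's inequality at each level gives
\begin{equation}\label{eq:jensen}
\delta^{-1}\log\bE e^{\delta f}\le F[\cH+f]-F[\cH]\le\log\bE e^f .
\end{equation}

\step{One spin}
Let $\cQ=\{\q:0\le\q_0\le\dots\le\q_{r-1}\}$, $\cP=\cQ\cap[0,1]^r$ and $\langle\p,\q\rangle=\frac w2\sum_{j<r}\p_j\q_j$. Write $\Delta\q_j=\q_j-\q_{j-1}$, with $\q_{-1}=0$. Let $\Psi(\q)$ be the value of $F$ for a single spin with energy $x\sum_j\sqrt{\Delta\q_j}\,g_j-\q_{r-1}/2$. We quote a third fact.
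\begin{itemize}
\item[(F3)] $\Psi$ is concave on $\cQ$ \cite[Proposition 2.2]{CIM26}.
\end{itemize}
By subadditivity of the powers $\m_j/\m_{j+1}\le1$, the sum over the spin can be moved outside all the averages. This gives $\Psi(\q)\le\delta^{-1}\log2-\langle\one,\q\rangle$. Hence
\[
S(\p)=\sup_{\q\in\cQ}\{\Psi(\q)+\langle\p,\q\rangle\}
\]
is finite and convex on the polytope $\cP$, and therefore upper semicontinuous there \cite[Theorem 10.2]{Roc70}.

\step{The interpolating models}
Give each block $l$ a number $t_l\in[0,1]$ and a vector $\Gamma^l\in(1-t_l)\cP$, and put $\Gamma^l_r=1-t_l$. Define the unit vector
\[
\uu(x)=L^{-1/2}\bigoplus_{l=1}^L\Big(\sqrt{t_l/N}\,x^l,\ \big(\sqrt{\Delta\Gamma^l_j}\big)_{0\le j\le r}\Big).
\]
Spin coordinates have level $0$, and the coordinate $\sqrt{\Delta\Gamma^l_j}$ has level $j$. Enlarge the arrays $G_k$ so that they act on $\uu^{\otimes k}$. Put an entry into $g_j$ if $j$ is the highest level among its $k$ indices. The energy is $\cH=U(z(x))$, where $z(x)=(G_k\uu(x)^{\otimes k})_k$.

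A model is of \emph{stage $l$} if $t_1=\dots=t_l=1$ and the other $t$'s vanish. Stage $L$ is the original problem. At stage $0$ the energy does not involve the spins.

One block $l$ will be active at a time, with parameters $(t,\Gamma)$. To it we add the field
\[
\sum_{j<r}b_j\,g_j'\cdot x^l-\frac N2\q_{r-1},\qquad b_j=\sqrt{\Delta\q_j},
\]
where $g_j'\in\mR^N$ is a new Gaussian vector of level $j$. Split $g=(\omega,\eta)$, where $\eta$ consists of $g'$ and of the array entries with at least one index in block $l$. The linear map $\eta\mapsto z(x)$ has squared norm at most $1-(1-1/L)^K\le K/L$. Hence
\begin{equation}\label{eq:semi}
-\tfrac12I\preceq\nabla_\eta^2\cH\preceq0,\qquad \nabla_\eta^2\Phi_j\succeq-\tfrac12I,
\end{equation}
where the second bound follows from (\ref{eq:der}).

Let $\tilde g=(\tilde\omega,\tilde\eta)$ be obtained by multiplying every entry of $g$ by the spins at its spin indices. Then $\cH(x,g)=\cH(\one,\tilde g)$, and each $\Phi_j$ is invariant under these sign changes. So the density of $\tilde g$ is (\ref{eq:dens}) with $x=\one$. We also allow a Lipschitz function of $\tilde\omega$ to be added to $\cH$. It involves neither $x^l$ nor $\eta$, so (\ref{eq:semi}) and this description of $\tilde g$ remain valid.

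\step{The derivative}
Let $R=x^l\cdot(x^l)'/N$ and $\bar R_j=\bE^{(j)}R=\bE|\bE_jx^l|^2/N$, so that $\bar R\in\cP$. Let $\uu_j$ be $\uu$ with the coordinates of level above $j$ set to zero, and put
\[
V_j=\frac1L\sum_kk\,(\uu_j\cdot\uu_j')^{k-1}\,\nabla_kU(z)\cdot\nabla_kU(z'),\qquad |V_j|\le KC_0^2N .
\]
The analogue of the main identity of \cite{Sto23a} is
\begin{equation}\label{eq:dF}
dF=-\frac w2\sum_{j<r}\bE^{(j)}\big[(R\,dt+d\Gamma_j)V_j\big]-N\langle\bar R,d\q\rangle .
\end{equation}
To check it, differentiate $\Phi_j$ with respect to shifts of the array $(z(x))_x$, and let $M_j=\nabla^2\Phi_j+\m_j\nabla\Phi_j^{\otimes2}$. The derivative of $F$ in the covariance of the level $j$ increment is $\frac12\bE M_j$, and the recursion gives $M_j=\bE_jM_{j+1}-w\nabla\Phi_j^{\otimes2}$. The matrix $M_r$ is block diagonal in $x$, so it drops out because $|\uu|=1$. The covariance accumulated up to level $j$ is $(\uu_j\cdot\uu'_j)^k$, which gives the first term. The field term is computed in the same way.

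Note also that $\bar V_j=\bE^{(j)}V_j=\sum_k\frac kL\bE\,|\bE_j[\uu_j^{\otimes(k-1)}\otimes\nabla_kU]|^2$ is nonnegative and nondecreasing in $j$.

\subsection{Two concentration tools}

\subsubsection{Handling the overlap}

Suppose $b_j^2\ge\eps/r$ for all $j$. Put $\mu_j=\bE_jx^l$, $a_j=|\mu_j|^2/N$ and $C_j=\Cov_j(x^l)$. Let $D_j$ be the Hessian of $\Phi_j$ with respect to a deterministic field on $x^l$. By (\ref{eq:der}), $\delta C_j\preceq D_j\preceq NI$.

Gaussian integration by parts gives $\bE_jg'_{j+1}=\m_{j+1}b_{j+1}\mu_j$. Differentiating this in the field, and integrating by parts once more, we get
\[
\Cov_j(g'_{j+1},\mu_{j+1})=b_{j+1}D_j,\qquad \Cov_j(g'_{j+1})=I+\m_{j+1}b_{j+1}^2D_j .
\]
By Cauchy--Schwarz, $\|D_j\|_{HS}^2\le(b_{j+1}^{-2}+N)\,\bE_j|\mu_{j+1}-\mu_j|^2$. Summing the martingale increments,
\[
\frac1r\sum_{j\le r-2}\frac{\bE\|C_j\|_{HS}^2}{N^2}\le\frac1{\delta^2}\Big(\frac1{\eps N}+\frac1r\Big).
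\]
Under $\bE^{(j)}$ and given $g_0,\dots,g_j$, the overlap $R$ has mean $a_j$ and variance $(\|C_j\|_{HS}^2+2\mu_j^TC_j\mu_j)/N^2\le3\|C_j\|_{HS}/N$. So $R$ is close to $a_j$ on average over $j$.

To control $a_j$, consider
\begin{equation}\label{eq:X}
X_j=\frac1{rN}\sum_{i=j}^{r-1}\frac{g_i'\cdot x^l}{b_i}.
\end{equation}
Integration by parts against (\ref{eq:dens}) gives $\bE_{j-1}X_j=\frac{r-j}r-\frac wr\sum_{i<r}(i-j+1)_+\bE_{j-1}a_i$. Therefore, for integers $d\ge1$ and $j+2d<r$,
\[
\bar a_j:=-\frac r{wd^2}\,\bE_j\big[X_{j+1}-2X_{j+1+d}+X_{j+1+2d}\big]
\]
is a convex combination of the variables $\bE_ja_i$ with $j<i\le j+2d$. Since $(a_j)$ is a submartingale in $[0,1]$, we have $\bar a_j\ge a_j$ and $\sum_j\bE(\bar a_j-a_j)\le2d$. It follows that
\[
\frac1r\sum_{j<r}\bE|a_j-\bE a_j|\le C\frac dr+C\frac{r^2}{d^2}\max_j\bE|X_j-\bE X_j| .
\]
Taking $d/r$ small and fixed, we obtain the first tool.

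\begin{proposition}\label{prop:ov}
Fix $\eps>0$. If $b_j^2\ge\eps/r$ for all $j$ and $\max_j\bE|X_j-\bE X_j|=o(1)$, then $\frac1r\sum_{j<r}\bE^{(j)}|R-\bar R_j|=o(1)$.
\end{proposition}

\subsubsection{Handling the disorder}

Call a family of laws on Euclidean spaces, indexed by $n$ and by other parameters, \emph{concentrated} if
\[
\lim_{\eps\downarrow0}\ \limsup_{n\to\infty}\ \sup\ \frac1{\eps n}\log\bE e^{\eps(f-\bE f)}=0,
\]
where the supremum is over the parameters and over all $\sqrt n$-Lipschitz $f$. This implies $\bE|f-\bE f|=o(n)$ uniformly, and it passes to marginals.

Suppose $(\omega,\eta)$ has density $e^{\Theta}$ relative to the Gaussian measure, where $\Theta$ is $C\sqrt n$-Lipschitz in $\omega$ and $\nabla^2_\eta\Theta\preceq\frac12I$. For $\sqrt n$-Lipschitz $f$ and $\lambda>0$, let $f_\lambda(\omega)=\lambda^{-1}\log\bE[e^{\lambda f}\mid\omega]$. This function is $(1+2C/\lambda)\sqrt n$-Lipschitz. The conditional law of $\eta$ is $\frac12$-strongly log-concave, so $f_\lambda\le\bE[f\mid\omega]+\lambda n$. For $\eps\le\lambda$, Jensen's inequality then gives
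\[
\frac1{\eps n}\log\bE e^{\eps(f-\bE f)}\le\lambda+\frac1{\eps n}\log\bE e^{\eps(f_\lambda-\bE f_\lambda)} .
\]
Letting $n\to\infty$, then $\eps\downarrow0$, then $\lambda\downarrow0$, we obtain the second tool.

\begin{proposition}\label{prop:glue}
For a family of such laws with a common $C$, concentration of the $\omega$-marginals implies concentration of the joint laws.
\end{proposition}

As a first application, the laws of $\tilde g$ at stage $0$ are concentrated. There $\tilde g$ has the law of $g$, and every $\Phi_j$ is concave by Pr\'ekopa's theorem. Divide the levels into consecutive groups, closing a group as soon as $|\uu_j|^2$ has increased by more than $1/L$ in it. There are at most $L+1$ groups. If $i$ is the last level of a group, the density of $(g_0,\dots,g_i)$ is proportional to $\exp(\m_i\Phi_i-w\sum_{j<i}\Phi_j)$. For $j<i$, the Hessian of $\Phi_j$ in the variables of this group is at least $-(K\Lambda/L)I\succeq-\frac12I$. So Proposition \ref{prop:glue} applies to one group after another.

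\subsection{Exchanging one block}

Assume that the laws of $\tilde g$ at stage $l-1$ are concentrated. Make block $l$ active and fix the parameters of the later blocks. Let $F_l$ be the value at $t=1$, and let $F_{l-1}(\p)$ be the value at $t=0$ and $\Gamma=\p$, both with $\q=0$. A superscript $f$ means that $f(\tilde\omega)$ has been added to the energy. At $t=0$ the active spins decouple, so a field $\q$ simply adds $N\Psi(\q)$.

\subsubsection{Bounding $F_l$ from above}

We show that, uniformly over $\p\in\cP$ and over Lipschitz $f$,
\begin{equation}\label{eq:up}
F_l^f\le F_{l-1}^f(\p)+NS(\p)+o(n).
\end{equation}
Fix $\eps\in(0,\frac12)$. Put $\iota_j=r\Delta\q_j/\eps$ and $\mathcal B(\q)=\frac{\eps^2}r\sum_j(\log\iota_j-\iota_j+1)\le0$, and define
\[
M(t)=\max_{\q}\big\{F^f(t,(1-t)\p,\q)+N\langle\p,\q\rangle+N\mathcal B(\q)\big\}.
\]
The first two terms together are bounded above in $\q$: bound the rest of the energy by its maximum over $x$, and use $S(\p)<\infty$. So the maximum is attained in the interior of $\cQ$. At a maximizer, (\ref{eq:dF}) gives
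\begin{equation}\label{eq:kkt}
\frac w2\sum_{j\ge i}(\bar R_j-\p_j)=\eps\Big(\frac1{\iota_i}-1\Big)\ge-\eps\qquad\text{for all }i.
\end{equation}
The left side is at most $\frac12$, so $b_i^2\ge\eps^2/r$.

Next, vary the amplitudes $b_i$, $i\ge j$, along a line with velocities $\dot b_i=1/(rb_i)$. By (\ref{eq:der}), the random part of the field contributes at least $\delta N^2\Var X_j$ to the second derivative. The deterministic terms contribute at least $-4N\sum_i\dot b_i^2\ge-4N/\eps^2$. The total is nonpositive at a maximizer, so $\Var X_j\le4/(\delta\eps^2N)$ and Proposition \ref{prop:ov} applies.

The function $M$ is Lipschitz. At its points of differentiability, (\ref{eq:dF}) now gives
\[
M'(t)=-\frac w2\sum_j(\bar R_j-\p_j)\bar V_j+o(n)\le\eps\bar V_{r-1}+o(n).
\]
The inequality follows by summation by parts from (\ref{eq:kkt}) and the monotonicity of $\bar V$. Moreover $M(0)\le F^f_{l-1}(\p)+NS(\p)$, and the choice $\Delta\q_j=\eps/r$ gives $M(1)\ge F_l^f-\eps N$. Letting $\eps\downarrow0$ proves (\ref{eq:up}).

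\subsubsection{Bounding $F_l$ from below}

We show that some $\p^*\in\cP$ satisfies
\begin{equation}\label{eq:low}
F_l\ge F_{l-1}(\p^*)+NS(\p^*)-o(n).
\end{equation}
Let $\nu_\p$ be the law of $\tilde\omega$ in the model that defines $F_{l-1}(\p)$. These laws are concentrated by assumption.

\step{Holding the law of the old disorder fixed}
Let $\theta=(t,\Gamma,\q)$, and add $\lambda(\tilde\omega)$ to the energy. Up to a constant, the log-density of $\tilde\omega$ is $\lambda+I_{\theta,\lambda}$, where
\[
I_{\theta,\lambda}(\omega)=\log\mE_\eta\exp\Big(\cH_\theta(\one,\omega,\eta)-w\sum_{j<r}\Phi^\lambda_j(\omega,\eta)\Big).
\]
Since $rw=1-\delta$, we have $\Lip I_{\theta,\lambda}\le2C_0\sqrt n+(1-\delta)\Lip\lambda$.

Let $\mathcal L$ be the set of $(4C_0\sqrt n/\delta)$-Lipschitz functions that vanish at $0$. It is convex, and compact for locally uniform convergence. The map $\lambda\mapsto I_{(0,\p,0),0}-I_{\theta,\lambda}$, normalized at $0$, sends $\mathcal L$ continuously into itself. By the Schauder--Tychonoff theorem it has a fixed point, and with that multiplier $\tilde\omega$ has law $\nu_\p$. By (\ref{eq:der}), the fixed point is the unique minimizer in the strictly convex problem
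\begin{equation}\label{eq:hatF}
\hat F(\theta,\p)=\min_{\lambda\in\mathcal L}\Big\{F^\lambda(\theta)-\int\lambda\,d\nu_\p\Big\}\le F(\theta).
\end{equation}
By compactness, the minimizer and the resulting mean overlaps $\bar R(\theta,\p)$ are continuous in $(\theta,\p)$.

With this multiplier, (\ref{eq:semi}) and Proposition \ref{prop:glue} show that the laws of $\tilde g$ are concentrated, uniformly in $(\theta,\p)$. If $b_j^2\ge\eps/r$ for all $j$, then $NX_j$ is a $\sqrt{N/\eps}$-Lipschitz function of $\tilde g$. So Proposition \ref{prop:ov} applies at every such $(\theta,\p)$.

\step{Choosing the interpolation}
There is a continuous map $\hat\q:\cP\to\cQ$ with $\Psi(\hat\q(\p))+\langle\p,\hat\q(\p)\rangle\ge S(\p)-\eps$. Indeed, a constant choice works locally because $S$ is upper semicontinuous, and (F3) lets us combine the local choices with a partition of unity. Let $\q^\eps$ have increments $\eps/r$.

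Consider the compact convex set of curves $\Gamma(t)=\int_t^1\pi(t')\,dt'$ with $\pi$ measurable and $\cP$-valued. Given such a curve, put $\p=\Gamma(0)$ and
\[
\theta(t)=\big(t,\ \Gamma(t),\ (1-t)\hat\q(\p)+\q^\eps\big).
\]
Map the curve to $t\mapsto\int_t^1\bar R(\theta(t'),\p)\,dt'$. This map is continuous, so by Schauder's theorem it has a fixed point. Along the fixed point, $\dot\Gamma=-\bar R$. The envelope theorem and (\ref{eq:dF}) give
\[
\frac d{dt}\hat F(\theta(t),\p)=-\frac w2\sum_j\bE^{(j)}\big[(R-\bar R_j)V_j\big]+N\langle\bar R,\hat\q(\p)\rangle=N\langle\bar R,\hat\q(\p)\rangle+o(n).
\]
At $t=0$ the minimizing multiplier is $\lambda=0$. At $t=1$ the field $\q^\eps$ can only lower $F$. Since $\int_0^1\bar R\,dt=\p$, we obtain
\[
F_l\ge\hat F(\theta(1),\p)=F_{l-1}(\p)+N\Psi(\hat\q(\p)+\q^\eps)+N\langle\p,\hat\q(\p)\rangle+o(n).
\]
The right side is at least $F_{l-1}(\p)+NS(\p)-2\eps N-o(n)$. Letting $\eps\downarrow0$ slowly proves (\ref{eq:low}).

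\subsubsection{Restoring concentration}

Subtract (\ref{eq:low}) from (\ref{eq:up}) at $\p^*$ and use (\ref{eq:jensen}). For every $\sqrt n$-Lipschitz $f$, the stage $l$ law satisfies
\[
\delta^{-1}\log\bE e^{\delta\eps f(\tilde\omega)}\le\log\int e^{\eps f}d\nu_{\p^*}+o(n).
\]
Applied to $\pm f$, this shows first that $\bE f=\int f\,d\nu_{\p^*}+o(n)$, and then that the laws of $\tilde\omega$ at stage $l$ are concentrated. By (\ref{eq:semi}) and Proposition \ref{prop:glue}, so are the laws of $\tilde g$. The induction over $l$ can therefore continue.

\subsection{Putting the blocks together}

By (\ref{eq:up}) and (\ref{eq:low}), $F_l=\inf_\p\{F_{l-1}(\p)+NS(\p)\}+o(n)$ for every $l$. The stage $0$ value depends only on the average $\p$ of $\Gamma^1,\dots,\Gamma^L$; call it $F_\circ(\p)$. Since $S$ is convex, $L$ steps give
\begin{equation}\label{eq:FL}
F_L=\inf_{\p\in\cP}\{F_\circ(\p)+nS(\p)\}+o(n).
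\end{equation}
It remains to evaluate the two terms.

\step{Determining $F_\circ$}
Let $B$ be a standard Brownian motion in $\mR^m$ with filtration $(\mathcal F_t)$. A \emph{strategy} is an $\mathcal F_1$-measurable vector $\y$ in the unit ball. With $\varphi^*$ the convex conjugate of $\varphi$, put
\[
\mathcal E(\y)=\mE[\y\cdot B_1-\varphi^*(\y)],\qquad \y_t=\mE[\y\mid\mathcal F_t],\qquad \varrho_\y(t)=\mE|\y_t|^2 .
\]
Let $\gamma_\p=\beta\m_j$ on $(\p_{j-1},\p_j]$, with $\p_r=1$. The contribution of $H_1$ to $F_\circ$ is $\frac{\beta n}2\int\gamma_\p\xi_1'$. That of $\varphi$ is $-\beta\sqrt n\,\psi(0,0)$, where
\[
\partial_t\psi+\tfrac12\operatorname{tr}\nabla^2\psi-\tfrac12\tilde\gamma|\nabla\psi|^2=0,\qquad\psi(1,\cdot)=\varphi,\qquad\tilde\gamma=\sqrt n\,\gamma_\p.
\]
We use a dual form of the Bou\'e--Dupuis formula \cite{BD98}. Let $dZ=dB-\tilde\gamma\nabla\psi(t,Z)\,dt$ with $Z_0=0$. By It\^o's formula, $\y^*_t=\nabla\psi(t,Z_t)$ is a martingale, and $\mE\varphi(Z_1)=\psi(0,0)-\frac12\int\tilde\gamma\,\mE|\y_t^*|^2$. Fenchel's inequality at $Z_1$ then gives
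\[
\mathcal E(\y)\le\psi(0,0)+\frac12\int_0^1\tilde\gamma\,\mE\big(|\y_t|^2-|\y_t-\y_t^*|^2\big)dt,
\]
with equality for $\y=\y_1^*$. Hence
\begin{equation}\label{eq:F0}
-\frac{F_\circ(\p)}{\beta n}=\sup_\y\Big\{\frac{\mathcal E(\y)}{\sqrt n}-\frac12\int_0^1\gamma_\p\,(\xi_1'+\varrho_\y)\Big\}.
\end{equation}

\step{Determining the infimum over $\p$}
We claim that for every $r\ge1$ and every nondecreasing $v\ge0$,
\begin{equation}\label{eq:ParS}
\Big|\inf_{\p\in\cP}\Big\{\frac{S(\p)}\beta+\frac12\int_0^1\gamma_\p v\Big\}-\Par(v)\Big|\le\frac{\log2}\beta+v(1)\beta\Big(\delta+\frac1r\Big).
\end{equation}
Put $\Xi(t)=\int_0^tv$ and $\Xi^*(\tau)=\max_{t\in[0,1]}(t\tau-\Xi(t))=\int_0^\tau v^{-1}$. Then $\frac12\int\gamma_\p v=\frac\beta2\Xi(1)-\beta\langle\one,\Xi(\p)\rangle$, and
\[
\inf_\p\{S(\p)-\beta^2\langle\one,\Xi(\p)\rangle\}=\inf_{\q\in v(1)\cP}\{\Psi(\beta^2\q)+\beta^2\langle\one,\Xi^*(\q)\rangle\}.
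\]
For ``$\ge$'', take $\q_j=v(\p_j)$. For ``$\le$'', take $\p$ to be the vector of one-spin mean overlaps at $\beta^2\q$. By (\ref{eq:dF}) and (F3), it satisfies $S(\p)=\Psi(\beta^2\q)+\beta^2\langle\p,\q\rangle$.

Now let $\gamma=\beta\m_j$ on $(\q_{j-1},\q_j]$, with $\q_r=v(1)$, and use $\Xi(1)+\Xi^*(v(1))=v(1)$. The infimum in (\ref{eq:ParS}) becomes (\ref{eq:Par}) with two changes: the terminal condition is $\beta^{-1}\log\cosh(\beta h)$, and $\gamma$ takes its values in $\{\beta\m_j\}$. The functional is $v(1)$-Lipschitz in the uniform norm of $\gamma$. So admitting all $\gamma\le\beta$ changes the infimum by at most $v(1)\beta(\delta+1/r)$. The resulting infimum is at least $\Par(v)-\beta^{-1}\log2$.

It is also at most $\Par(v)$. Given $\gamma$, suppose it exceeds $\beta$ exactly beyond $\tau_0$. Then $\Phi_\gamma(\tau_0,h)\ge|h|+\frac12\int_{\tau_0}^{v(1)}\gamma$. The solution for $\gamma\wedge\beta$ with the new terminal condition is at most $|h|+\frac\beta2(v(1)-\tau_0)$ at time $\tau_0$. Since $v^{-1}\le1$, this replacement does not increase the functional. This proves (\ref{eq:ParS}).

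These computations combine into the following statement.

\begin{theorem}\label{thm:min}
Let $m/n\to\alpha\in(0,\infty)$. Uniformly over convex $1$-Lipschitz functions $\varphi:\mR^m\to\mR$,
\[
\frac1{\sqrt n}\,\mE\min_{x\in\mathcal X}\big(H_1(x)+\varphi(Gx)\big)=\sup_\y\Big\{\frac{\mathcal E(\y)}{\sqrt n}-\Par(\xi_1'+\varrho_\y)\Big\}+o(1).
\]
\end{theorem}
\begin{proof}
We have $F_L=\delta^{-1}\log\mE(2^{-n}\sum_xe^{U(z(x))})^\delta$. By Gaussian concentration, $-F_L/(\beta n)$ differs from the left side by at most $\beta^{-1}\log2+\delta C_0^2/(2\beta)$. Insert (\ref{eq:F0}) in (\ref{eq:FL}), exchange the two suprema, and apply (\ref{eq:ParS}). The smoothing of $\varphi$ changed each side by at most $\vartheta$. Let $n\to\infty$, then $\delta\downarrow0$, then $\beta\to\infty$ and $\vartheta\downarrow0$.
\end{proof}

\section{Reduction to one path -- the maximizing player}\label{sec:max}

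Write $\xi=\xi_2$ and $H=H_2$, and take $\varphi(z)=\max_{y\in\mathcal Y}(H(y)+y\cdot z)$. Strategies may now depend on $H$, and $\mathcal E$ and $\varrho_\y$ are computed given $H$. For bounded measurable $\gamma\ge0$ on $[0,1]$, we compare
\[
W_m(\gamma)=\sup_\y\Big\{\frac{\mathcal E(\y)}{\sqrt m}-\frac12\int_0^1\gamma\varrho_\y\Big\}\qquad\text{and}\qquad W(\gamma)=\sup_{\text{paths }\varrho}\Big\{\mathcal A(\varrho)-\frac12\int_0^1\gamma\varrho\Big\}.
\]
Both are $\frac12$-Lipschitz in $\gamma\in L^1$, so we may assume that $\gamma$ is Lipschitz and positive. Gaussian concentration gives $\Var W_m=O(1/m)$, so it is enough to study $\mE W_m$.

\subsection{Handling the band functional}

Let $A<1$ and $f>0$. A minimizing sequence in (\ref{eq:G}) is bounded, and it is locally equicontinuous by concavity. Fatou's lemma and strict convexity then give a unique minimizer $\ell$. Put $\sigma=\sigma(A,f)=\ell(A)$.

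Compare $\ell$ with $\ell\wedge\sigma'$ for $\sigma'<\sigma$. Minimality gives $f\le\mathrm{Leb}\{\ell>\sigma'\}\,(\sigma'^{-2}-\xi''(A))_+$. Letting $\sigma'\uparrow\sigma$, we find that $\ell$ is constant on an initial interval of length at least $f\sigma^2$, and that
\begin{equation}\label{eq:stab}
\sigma(A,f)^{-2}\ge\xi''(A)+\frac f{1-A}.
\end{equation}
Also $\sigma\ge(1-A)/(2\cG)$, so the length of that interval is locally bounded below. Near a given $(A,f)$ we may therefore restrict (\ref{eq:G}) to functions that are constant up to a fixed point beyond $A$. Uniqueness, compactness and the envelope theorem then show that $\sigma$ is continuous and that $\cG$ is $C^1$, with
\begin{equation}\label{eq:dG}
\partial_f\cG=\frac\sigma2,\qquad\partial_A\cG=-\frac12\Big(\frac1\sigma+\sigma\xi''(A)\Big).
\end{equation}

Moreover, $\sigma$ is nonincreasing in both arguments. Suppose that $\tilde A\ge A$ and $\tilde f\ge f$, and that the minimizer $\tilde\ell$ for $(\tilde A,\tilde f)$ starts at $\tilde\sigma>\sigma$. Write $c(\ell)=1/\ell+\ell\xi''$. Minimality of $\tilde\ell$ gives
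\[
f(\tilde\sigma-\sigma)\le\tilde f(\tilde\sigma-\ell(\tilde A))\le\int_{\tilde A}^1\big(c(\ell)-c(\tilde\ell)\big).
\]
On $[A,\tilde A]$ we have $\ell<\tilde\sigma$ and, by (\ref{eq:stab}), $\tilde\sigma^2\xi''\le1$. Hence $c(\tilde\sigma)\le c(\ell)$ there. So $\tilde\ell$, extended by a constant, is a second minimizer for $(A,f)$, a contradiction.

Finally,
\begin{equation}\label{eq:Gb}
\sqrt{(1-A)f}\le\cG(A,f)\le\cG(A,0)+\sqrt f.
\end{equation}
The first bound uses $\ell\le\ell(A)$, and the second uses the trial functions $\ell\wedge f^{-1/2}$.

\subsection{Following a path}

\step{Exposing the Hamiltonian}
Let $e_1,\dots,e_k$ be orthonormal, with $k$ fixed. Suppose each $e_{j+1}$ is a function of auxiliary randomness independent of $H$, and of the values of $H$ and $\nabla H$ on the span of $e_1,\dots,e_j$. Let $\Pi_j$ be the projection onto the orthogonal complement of that span. Put $y(a)=\sum_ia_ie_i$, and let $a_{\le j}$ be $a$ with its later coordinates set to zero.

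Expand $H(y(a_{\le j})+y^\perp)$, with $y^\perp$ in the range of $\Pi_j$, by degree in $y^\perp$. By induction on $j$, the part of degree at least two has its unconditioned, rotation invariant law given everything used so far. Choosing $e_{j+1}$ splits this part into three independent pieces:
\begin{itemize}
\item a polynomial in $a_{\le j+1}$ with coefficients of bounded variance;
\item a term linear in the new $y^\perp$, whose coefficient is a Gaussian vector field with covariance $\xi'(a_{\le j+1}\cdot a'_{\le j+1})-\xi'(a_{\le j}\cdot a'_{\le j})$ in each coordinate;
\item the new part of degree at least two.
\end{itemize}
Complete each of these vector fields with independent components along $e_1,\dots,e_{j+1}$, and sum over $j$. The result is a Gaussian polynomial $h:\mR^k\to\mR^m$ with covariance $\xi'(a\cdot a')I$, independent of the auxiliary randomness, such that
\begin{equation}\label{eq:expose}
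\Pi_j\nabla H(y(a_{\le j}))=\Pi_jh(a_{\le j}),\qquad H(y(a))=y(a)\cdot h(a)+O(1).
\end{equation}
Here $O(1)$ is a polynomial in $a$ with tight coefficients. For fixed $a$, the remaining part of degree at least two is conditionally the process (\ref{eq:band}) with $A=|a|^2$, in dimension $m-k$. By the law of large numbers, $h(a)\cdot h(a')/m\to\xi'(a\cdot a')$ coefficientwise.

\step{The construction}
Fix a path $\varrho$, and put $q=\varrho(1)$. Let $t:[0,q]\to[0,1]$ be its inverse, and let $\chi=(t'+\xi'')^{-1/2}$. Then
\[
\mathcal A(\varrho)=\int_0^q\frac{du}{\chi(u)}+\cG(q,0).
\]
Put $\Delta=q/k$, $u_j=j\Delta$ and $t_j=t(u_j)$. Starting from $y_{-1}=y_0=0$, let $e_j$ be the normalization of
\[
\Pi_{j-1}\big(B_{t_j}-B_{t_{j-1}}+\nabla H(y_{j-1})-\nabla H(y_{j-2})\big),\qquad\text{and let}\qquad y_j=y_{j-1}+\sqrt\Delta\,e_j .
\]
Thus $y_j=y(a^*_{\le j})$ with $a^*=\sqrt\Delta\,\one$. Put $\rho_j=a\cdot a^*_{\le j}$ and $\rho_{-1}=u_{-1}=0$, and define
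\begin{gather*}
d_j^2=t_j-t_{j-1}+\xi'(u_{j-1})-\xi'(u_{j-2}),\qquad
b_j(a)=\frac{t_j-t_{j-1}+\xi'(\rho_{j-1})-\xi'(\rho_{j-2})}{d_j},\\
f(a)=1+\xi'(|a|^2)-|b(a)|^2 .
\end{gather*}
The vectors $\zeta_j=B_{t_j}-B_{t_{j-1}}+h(a^*_{\le j-1})-h(a^*_{\le j-2})$ are independent, with covariances $d_j^2I$. Hence, in probability,
\begin{equation}\label{eq:ej}
e_j=\frac{\zeta_j}{d_j\sqrt m}+o(1),\qquad \frac{e_j\cdot(B_1+h(a))}{\sqrt m}\to b_j(a),\qquad\frac{|\Pi_k(B_1+h(a))|^2}m\to f(a).
\end{equation}
In particular $f(a)\ge0$. By (\ref{eq:expose}) and (F1),
\begin{equation}\label{eq:slice}
\frac1{\sqrt m}\max_{y\in\mathcal Y:\ y\cdot e_j=a_j\ \forall j}\big(H(y)+y\cdot B_1\big)\to a\cdot b(a)+\cG(|a|^2,f(a)).
\end{equation}
The Lipschitz constant of $m^{-1/2}(H(y)+y\cdot B_1)$ on the unit ball has bounded second moment. So (\ref{eq:slice}) holds uniformly over $|a|\le1$, and in $L^1$.

\step{Determining the overlap profile}
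Resample the increments of $B$ after time $t_j$ and run the construction again with the same $H$, obtaining $e_i'$ and $y_i'$. Continue the exposure along the Gram--Schmidt vectors of $e'_{j+1},\dots,e'_k$, and regard $h$ as a function on the enlarged span. For $y$ in that span, (\ref{eq:expose}) gives
\[
\nabla H(y)=h(y)+\sum_i\big(y\cdot\partial_ih(y)\big)e_i+O(1).
\]
Suppose $\sqrt m\,y$ is, up to $o(\sqrt m)$, a combination of Brownian increments plus $\sum_\nu\lambda_\nu h(y'_\nu)$. Then the sum above equals $\sqrt m\sum_\nu\lambda_\nu\xi''(y\cdot y_\nu')y_\nu'+o(\sqrt m)$, which the projections of the second run remove. By induction, the first relation in (\ref{eq:ej}) therefore holds for the second run too, with the same $h$.

Taking inner products, we get inductively that $e_{i'}\cdot e_i'\to0$ for $i'\ne i$ and that $e_i\cdot e_i'\to\epsilon_i$. Here $\epsilon_i=1$ for $i\le j$, and
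\[
\epsilon_i=\frac{\xi'(\varpi_{i-1})-\xi'(\varpi_{i-2})}{d_i^2}\quad\text{for }i>j,\qquad\varpi_i=\Delta\sum_{i'\le i}\epsilon_{i'} .
\]
Since $\min t'>0$, there is $\theta<1$ such that $0\le\epsilon_i\le\theta\epsilon_{i-1}$ for $i>j$ and all large $k$. Hence
\begin{equation}\label{eq:prof}
\limsup_{m\to\infty}\ \mE\big|\mE[y_k\mid H,\mathcal F_{t_j}]\big|^2=\lim_{m\to\infty}\mE\,y_k\cdot y_k'\le u_j+\frac\Delta{1-\theta}.
\end{equation}

\step{The lower bound}
In the band around $y_k$, take the $M$ points given by (F2), and let $\y$ be the average of the corresponding points of $\mathcal Y$. With probability tending to one, $|\y-y_k|^2\le2/M$. By the definition of $\varphi$, the quantity $-\varphi^*(\y)$ is at least the average of $H$ over these points. So
\[
\liminf_{m\to\infty}\frac{\mE\,\mathcal E(\y)}{\sqrt m}\ge\sum_j\sqrt\Delta\,d_j+\cG(q,0)-\frac C{\sqrt M}.
\]
The sum tends to $\int_0^qdu/\chi$ as $k\to\infty$. Use (\ref{eq:prof}), let $M\to\infty$ and then $k\to\infty$, and optimize over the path. This gives
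\begin{equation}\label{eq:Wlow}
\liminf_{m\to\infty}\mE W_m(\gamma)\ge W(\gamma).
\end{equation}

\subsection{Excluding better replies}

\subsubsection{Choosing the path}

Fix $\eps>0$, and extend $\gamma$ by constants outside $[0,1]$. Solve
\begin{equation}\label{eq:ode}
\chi'(u)=\gamma(t(u)),\qquad t'(u)=\chi(u)^{-2}-\xi''(u),\qquad t(0)=0,\quad\chi(0)=\chi_0\in(0,\sigma(0,\eps)].
\end{equation}
The function $\chi(u)-\sigma(u,\eps)$ is strictly increasing, and $\sigma(u,\eps)\to0$ as $u\to1$ by (\ref{eq:stab}). So it has a unique zero $q<1$, which depends continuously on $\chi_0$. By (\ref{eq:stab}), $t'\ge\eps$ on $[0,q]$.

The value $t(q)$ is zero at $\chi_0=\sigma(0,\eps)$. It tends to infinity as $\chi_0\downarrow0$, because $\chi(u)\le\chi_0+u\max\gamma$. Choose $\chi_0$ so that $t(q)=1$. Then $\varrho=t^{-1}$ is a path. We write $\sigma_*=\chi(q)=\sigma(q,\eps)$.

Run the construction for this path, and put $\pi_j=\int_{t_j}^{t_{j+1}}\gamma$ for $j<k$ and $\pi_k=0$. For $t\ge t_j$, the vector $y_j$ is determined by $H$ and $\mathcal F_t$. So every strategy satisfies
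\[
\tfrac12\varrho_\y(t)\ge\mE[\y\cdot y_j\mid H]-\tfrac12u_j\qquad(t\ge t_j).
\]
By Fenchel's inequality and (\ref{eq:slice}),
\begin{equation}\label{eq:Wup}
\limsup_{m\to\infty}\mE W_m(\gamma)\le\max_{|a|\le1}J_k(a)+\frac12\sum_j\pi_ju_j,
\end{equation}
where
\[
J_k(a)=a\cdot b(a)+\cG(|a|^2,f(a)+\eps)-\sum_j\pi_j\rho_j .
\]
The function $J_k$ need not be concave. We locate its maximizers through their critical point equations.

\subsubsection{Handling the critical point equations}

Let $a$ maximize $J_k$. The first bound in (\ref{eq:Gb}) shows that $A_k=|a|^2<1$. Put $\sigma_k=\sigma(A_k,f(a)+\eps)\le\eps^{-1/2}$. By (\ref{eq:dG}),
\[
dJ_k=(b-a/\sigma_k)\cdot(da-\sigma_k\,db)-\sum_j\pi_j\,d\rho_j .
\]
Write $c_j=(\rho_j-\rho_{j-1})/\Delta$, $\chi_j=\sqrt\Delta/d_j$ and $\kappa_j=(b_j-a_j/\sigma_k)/d_j$, with $\kappa_j=0$ for $j>k$. The definition of $\kappa_j$ and the equation $dJ_k=0$ read
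\begin{gather}
c_j=\sigma_k\chi_j\,\frac{t_j-t_{j-1}+\xi'(\rho_{j-1})-\xi'(\rho_{j-2})}\Delta-\frac{\sigma_k\kappa_j}{\chi_j},\label{eq:E1}\\
\frac{\kappa_j}{\chi_j}-\frac{\kappa_{j+1}}{\chi_{j+1}}-\sigma_k\xi''(\rho_j)(\kappa_{j+1}-\kappa_{j+2})=\pi_j.\label{eq:E2}
\end{gather}

Both recursions contract. We have $|\rho_j|\le\sqrt{A_kq}$, and for $|\rho|\le\sqrt{A_kq}$, Cauchy--Schwarz gives $|\xi''(\rho)|\le\sqrt{\xi''(A_k)\xi''(q)}$. By (\ref{eq:stab}), for such $\rho$ and all $u\in[0,q]$,
\begin{equation}\label{eq:contr}
\sigma_k\chi(u)|\xi''(\rho)|\le\sigma_*\sqrt{\xi''(q)}<1 .
\end{equation}
For $j\ge2$ we have $\chi_j=\chi(u_j)+O(\Delta)$ and $\pi_j=O(\Delta)$. So for some $\theta<1$ and all large $k$, equation (\ref{eq:E2}) gives
\[
|\kappa_j-\kappa_{j+1}|\le\theta|\kappa_{j+1}-\kappa_{j+2}|+C\Delta(1+|\kappa_{j+1}|),\qquad j\ge2 .
\]
By the discrete Gronwall inequality, the $\kappa_j$ are bounded, with increments $O(\Delta)$ for $j\ge2$. Equation (\ref{eq:E1}) expresses $c_j$ as a bounded term plus a multiple of $c_{j-1}$, with a coefficient of modulus at most $\theta$. So the $c_j$ are bounded as well.

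Take a subsequence along which $\max J_k$ tends to its upper limit. Along a further subsequence, $\sigma_k\to\sigma$, and $(\rho_j)$ and $(\kappa_j)_{j\ge2}$ converge uniformly to Lipschitz functions $\rho$ and $\kappa$ on $[0,q]$. The coefficients in (\ref{eq:E1}) then converge uniformly for $j\geq2$. By the contraction, $c_j$ converges boundedly on $(0,q]$ to $c=\rho'$. In particular $A_k\to A=\int_0^qc^2$. Passing to the limit in (\ref{eq:E1}) and in the partial sums of (\ref{eq:E2}), and using $\gamma(t(u))=\chi'(u)$, we get
\begin{equation}\label{eq:lim}
c\chi\big(1-\sigma\chi\xi''(\rho)\big)=\sigma(\chi^2t'-\kappa),\qquad
\kappa'\big(1-\sigma\chi\xi''(\rho)\big)=-\frac{\chi'}\chi(\chi^2t'-\kappa),
\end{equation}
with $\rho(0)=0$ and $\kappa(q)=0$. The common factor on the left is positive by (\ref{eq:contr}).

\step{Showing that $c\ge0$}
The function $\chi^2t'=1-\chi^2\xi''(u)$ is positive and nonincreasing. By (\ref{eq:lim}), the function $g=\chi^2t'-\kappa$ therefore satisfies $g'\le\lambda g$ for a bounded function $\lambda$, and $g(q)>0$. So $g>0$ on $[0,q]$. Hence $c\ge0$ and $\rho\ge0$.

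\step{Showing that $c\le1$}
Put $Y=\sigma-\chi-\sigma\kappa$, so that $Y(q)=\sigma-\sigma_*$. Equations (\ref{eq:lim}) become
\[
(c-1)\,\chi\big(1-\sigma\chi\xi''(\rho)\big)=Y+\sigma\chi^2\big(\xi''(\rho)-\xi''(u)\big),\qquad Y'=\chi'(c-1).
\]
Since $\rho\ge0$, the difference $\xi''(\rho)-\xi''(u)$ is a nonnegative multiple of $\rho-u$. So the pair $(\rho-u,Y)$ solves a linear system with nonnegative coefficients, starting from $(0,Y(0))$.

If $Y(0)>0$, then $c\ge1$ throughout and $Y(q)>0$. This means that $A\ge q$ and $\sigma>\sigma_*$. But $A\ge q$ and the monotonicity of $\sigma(\cdot,\cdot)$ give
\[
\sigma_k\le\sigma(A_k\wedge q,\eps)\to\sigma_*,
\]
a contradiction. Hence $Y(0)\le0$, and then $c\le1$ throughout. We conclude that $\rho\ge0$ and $A\le q$.

\subsubsection{Handling the critical value}

Since $A\le q$, the minimizer for $\cG(q,\eps)$, extended by a constant to $[A,q]$, is a trial function for $\cG(A,\cdot)$. Put $b=\chi\,(t'+\xi''(\rho)c)$, which is the limit of $b_j/\sqrt\Delta$. Note that $\int_0^q\chi^{-2}=1+\xi'(q)$. Completing the square gives
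\[
\limsup_{k\to\infty}\max J_k\le\bar J(\rho):=\cG(q,\eps)+\frac q{2\sigma_*}+\frac{\sigma_*}2\int_0^q\chi^{-2}-\frac1{2\sigma_*}\int_0^q(c-\sigma_*b)^2-\int_0^q\chi't'\rho .
\]
For $\rho(u)=u$ we have $c=1$ and $b=1/\chi$. The functional then takes the value
\[
J_*=\cG(q,\eps)+\int_0^q\frac{du}\chi-\int_0^1\gamma\varrho .
\]
Bound the square from below by its tangent at this point, and integrate by parts. The boundary terms vanish because $\rho(0)=0$ and $\chi(q)=\sigma_*$. Using $t'=\chi^{-2}-\xi''$,
\begin{align*}
\bar J(\rho)-J_*&\le\int_0^q\Big(\frac1\chi-\frac1{\sigma_*}\Big)(\rho-u)'-\int_0^q(\sigma_*-\chi)\big(\xi'(\rho)-\xi'(u)\big)'-\int_0^q\chi't'(\rho-u)\\
&=-\int_0^q\chi'\,\big(\xi'(\rho)-\xi'(u)-\xi''(u)(\rho-u)\big)\ \le\ 0 .
\end{align*}
The last step uses $\chi'>0$, $\rho\ge0$ and the convexity of $\xi'$ on $[0,1]$. With (\ref{eq:Wup}) and (\ref{eq:Gb}), this yields
\begin{equation}\label{eq:Wfin}
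\limsup_{m\to\infty}\mE W_m(\gamma)\le\mathcal A(\varrho)-\frac12\int_0^1\gamma\varrho+\sqrt\eps\le W(\gamma)+\sqrt\eps .
\end{equation}

\subsection{Combining the two players}

Since $\eps$ was arbitrary, (\ref{eq:Wlow}) and (\ref{eq:Wfin}) establish the following.

\begin{proposition}\label{prop:max}
For every bounded measurable $\gamma\ge0$ on $[0,1]$, we have $\mE|W_m(\gamma)-W(\gamma)|\to0$.
\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\xi_1,\xi_2$ be polynomials with nonnegative coefficients and $\xi_1(0)=\xi_2(0)=\xi_2'(0)=0$, and let $m/n\to\alpha\in(0,\infty)$. Then the value (\ref{eq:V}) of the game between an Ising minimizer and a spherical maximizer satisfies, almost surely and in $L^1$,
\[
\lim_{n\to\infty}\mathcal V_n=\sup_\varrho\Big\{\sqrt\alpha\int_0^1\sqrt{\varrho'\,(1+\xi_2''(\varrho)\varrho')}\,dt+\sqrt\alpha\,\cG(\varrho(1),0)-\Par(\xi_1'+\varrho)\Big\}.
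\]
The supremum is over $C^1$ functions $\varrho:[0,1]\to[0,1)$ with $\varrho(0)=0$ and $\varrho'>0$, and $\Par$ and $\cG$ are given by (\ref{eq:Par}) and (\ref{eq:G}).
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:min} conditionally on $H_2$. Given $\eps>0$, fix $\beta$, $\delta$ and $r$, now independent of $n$, so that the error in (\ref{eq:ParS}) is at most $\eps$ whenever $v(1)\le\xi_1'(1)+1$. Then, up to an error of $\eps+o(1)$,
\[
\mE[\mathcal V_n\mid H_2]=\sup_{\p\in\cP}\Big\{\sqrt{\frac mn}\,W_m\Big(\sqrt{\frac nm}\,\gamma_\p\Big)-\frac{S(\p)}\beta-\frac12\int_0^1\gamma_\p\xi_1'\Big\}.
\]
The functions $\gamma_\p$ form a compact subset of $L^1$, and the $W_m$ are uniformly Lipschitz. By Proposition \ref{prop:max}, the right side converges in $L^1$ to
\[
\sup_\varrho\sup_{\p\in\cP}\Big\{\sqrt\alpha\,\mathcal A(\varrho)-\frac{S(\p)}\beta-\frac12\int_0^1\gamma_\p(\xi_1'+\varrho)\Big\}.
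\]
By (\ref{eq:ParS}) again, this is within $\eps$ of the asserted limit. So $\mE\mathcal V_n$ converges to that limit. Finally, $\mathcal V_n$ is an $O(n^{-1/2})$-Lipschitz function of standard Gaussian variables. Gaussian concentration and the Borel--Cantelli lemma finish the proof.
\end{proof}

\section{Some concrete cases}\label{sec:ex}

\subsection{The negative Hopfield model}

For $\xi_1=\xi_2=0$ we have $\cG(\cdot,0)=0$, and Theorem \ref{thm:main} reads
\[
\lim_{n\to\infty}\frac1{\sqrt n}\min_{x\in\mathcal X}\|Gx\|_2=\sup_\varrho\Big\{\sqrt\alpha\int_0^1\sqrt{\varrho'}\,dt-\Par(\varrho)\Big\}.
\]
This is the $s=-1$ Hopfield example of \cite{Sto23a}, in which only the minimizer is glassy. Linear paths give the lower bound $\sqrt\alpha-P_*$, where $P_*\approx0.763$ is the Sherrington--Kirkpatrick ground state constant. Gordon's inequality gives $\sqrt\alpha-\sqrt{2/\pi}$.

\subsection{Quadratic games and fully broken maximizers}

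Suppose $\xi_2''>0$ and $(\xi_2'')^{-1/2}$ is concave on $[0,1]$. Then this function minimizes (\ref{eq:G}) pointwise when $f=0$, so $\cG(q,0)=\int_q^1\sqrt{\xi_2''}$, and the maximizer's side of the formula is elementary. For example, the two-player Sherrington--Kirkpatrick game with $\xi_i(t)=c_i^2t^2/2$ and $c_i>0$ has the value
\[
\sup_\varrho\Big\{\sqrt\alpha\int_0^1\sqrt{\varrho'+c_2^2\varrho'^2}\,dt+\sqrt\alpha\,c_2\big(1-\varrho(1)\big)-\Par\big(t\mapsto c_1^2t+\varrho(t)\big)\Big\}.
\]
Theorem \ref{thm:main} itself needs no such condition, and it covers for instance every pure $p$-spin maximizer.

\subsection{Other maximizers}

Theorem \ref{thm:min} applies to any set $\mathcal Y$ in the unit ball and any energy on it that is independent of $G$ and $H_1$. This includes the negative Little model, with $\varphi(z)=\|z\|_1/\sqrt m$, and an Ising maximizer with its own spin glass. In these cases it reduces the min-max to a maximization over strategies. The further reduction to a single path is proved here only for the sphere.

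\section{Conclusion}

We determined the min-max value of an Ising and a spherical mixed $p$-spin model coupled by a Gaussian bilinear form. The fully lifted interpolation gives the exact answer for this problem without a stationarization hypothesis, and the answer is governed by one scalar path.

Two restrictions enter the proof of Proposition \ref{prop:max}. Rotation invariance gives the finite-dimensional function $J_k$. Linearity of the coupling in $y$ gives the sign conditions that keep a best reply from running ahead of the chosen path or against it. We do not know whether one path still suffices for an Ising maximizer with its own spin glass, or for couplings that are nonlinear in $y$.

\end{document}
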